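\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\clconv}{\overline{\operatorname{conv}}\,}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb R}

\begin{document}

\title{All Kirszbraun-Valentine extensions and Brehm's origami theorem:\\
one formula via Fitzpatrick cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
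\maketitle

\begin{abstract}
\noindent
Bauschke and Wang constructed one extension of a nonexpansive mapping. We give
a formula with a free parameter that produces all of them. With the identity
as parameter, it solves Brehm's problem of piecewise isometric extension from
$N$ points of $\RR^n$: the solution has $O(N^n)$ pieces, depends continuously
on the data, and respects their symmetries.
\end{abstract}

\section{Introduction}

We work in a real Hilbert space $X$, and we write $\scal{\cdot}{\cdot}$ and
$\|\cdot\|$ for its inner product and norm. All mappings and operators have
nonempty domain.

\begin{definition}
A mapping $T\colon S\to X$, where $S\subseteq X$, is \emph{nonexpansive} if
$\|Ts-Ts'\|\le\|s-s'\|$ for all $s,s'\in S$. A mapping
$R\colon\RR^n\to\RR^n$ is \emph{piecewise isometric with $P$ pieces} (an
\emph{origami}) if $\RR^n$ is the union of $P$ convex polyhedra on each of
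which $R$ preserves distances.
\end{definition}

Piecewise isometric mappings are nonexpansive, as one sees by subdividing a
segment. Two classical theorems concern these notions.

\begin{fact}[Kirszbraun-Valentine \cite{K,V}]\label{f:KV}
Every nonexpansive $T\colon S\to X$ is the restriction of a nonexpansive
mapping from $X$ to $X$.
\end{fact}

\begin{fact}[Brehm \cite{Br}]\label{f:Br}
If $X=\RR^n$ and $S$ is finite, then the extension can be chosen piecewise
isometric.
\end{fact}

Bauschke and Wang \cite{BW09,BW10} made Fact~\ref{f:KV} constructive; see
\cite{ALM} for another formula and \cite{CSS} for a refinement. Each of these
constructions returns a single extension. When the given operator is linear,
one can often describe \emph{all} extensions by means of a free parameter; see
\cite{DKW,P,WY}. This suggests a question that does not seem to have been
asked: \emph{can the Bauschke-Wang construction be given a free parameter, so
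that it returns every extension?}

We show that it can. From $T$ and an arbitrary nonexpansive $R\colon X\to X$
we build a mapping $T\diamond R$. If $S$ is bounded, or more generally if $T$
satisfies a growth condition, then $R\mapsto T\diamond R$ is a retraction onto
the set of all nonexpansive extensions of $T$ to $X$. Moreover, $T\diamond R$
keeps the convex constraints and the symmetries shared by $T$ and $R$. For
finite $S\subseteq\RR^n$, it is piecewise isometric whenever $R$ is. Thus
$T\diamond\Id$ is a closed formula for Fact~\ref{f:Br}, and it yields
polynomial, continuous, equivariant and countable versions of that theorem.

Section~\ref{s:mono} develops the construction for monotone operators.
Section~\ref{s:main} contains the results on nonexpansive and piecewise
isometric mappings.

\section{Fitzpatrick Cones and Monotone Operators}\label{s:mono}

Set $Z:=X\times X$. For $z=(x,x^*)$ and $z'=(y,y^*)$ in $Z$, write
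\[
q(z):=\scal{x}{x^*},\qquad b(z,z'):=\scal{x}{y^*}+\scal{y}{x^*}.
\]

\begin{definition}
Let $A\colon X\rightrightarrows X$ have graph $\gra A\subseteq Z$. A point $z$
is \emph{monotonically related} to $A$ if $q(z-a)\ge0$ for all $a\in\gra A$.
The operator $A$ is \emph{monotone} if this holds for every $z\in\gra A$, and
\emph{maximal monotone} if it holds for exactly these points. Its
\emph{Fitzpatrick function} is
\[
\Phi_A(z):=\sup_{a\in\gra A}\big(b(z,a)-q(a)\big)
=q(z)-\inf_{a\in\gra A}q(z-a).
\]
\end{definition}

We need two standard results.

\begin{fact}[{See \cite{F} and \cite[Theorem~3.1]{BS}}]\label{f:Fitz}\hfill
\begin{enumerate}
\item If $M$ is maximal monotone, then $\Phi_M\ge q$, with equality exactly on
$\gra M$.
\item Let $f\colon Z\to\left]-\infty,+\infty\right]$ be proper, lower
semicontinuous and convex, and set $f^@(z):=\sup_{z'}(b(z,z')-f(z'))$. If
$f\ge q$ and $f^@\ge q$, then $\{z\mid f(z)=q(z)\}$ is the graph of a maximal
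monotone operator.
\end{enumerate}
\end{fact}

The second result is the subdifferential sum rule \cite[Theorem~16.47]{BC},
applied at the origin to indicator functions.

\begin{fact}\label{f:cone}
Let $P\subseteq H_1$ and $Q\subseteq H_2$ be closed convex cones in Hilbert
spaces, and let $\Lambda\colon H_1\to H_2$ be bounded and linear with
$Q-\Lambda(P)=H_2$. If $\varphi\in H_1^*$ is nonnegative on
$P\cap\Lambda^{-1}(Q)$, then there is $\psi\in H_2^*$, nonnegative on $Q$,
such that $\varphi-\psi\circ\Lambda$ is nonnegative on $P$.
\end{fact}

Our starting point is \cite[Theorem~2.10]{BW10}, which describes the graph of
the Bauschke-Wang extension of $A$ as the set of midpoints
\begin{equation}\label{e:BW}
\tfrac12(z_1+z_2),\quad\text{where}\quad
b(\cdot,z_2)\in\partial\Phi_A(z_1)\quad\text{and}\quad z_1-z_2\in\gra\Id.
\end{equation}
It is tempting to replace $\Id$ by another operator $M$. This cannot give all
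extensions: for finite, strictly monotone $A$, it attaches the same germ of
$M$ to every point of $\gra A$. The remedy is to pass to homogeneous
coordinates first. We use the paraboloid lifting familiar from M\"obius
geometry and from Voronoi diagrams \cite{ES}.

Equip $V:=\RR\times Z\times\RR$ with the symmetric bilinear form
\[
[(t,z,\alpha),(t',z',\alpha')]:=t\alpha'+t'\alpha-b(z,z').
\]
Set $e:=(0,0,1)$ and $\widehat z:=(1,z,q(z))$. Then
\begin{equation}\label{e:lift}
[\widehat z,\widehat{z'}]=q(z-z')\qquad\text{and}\qquad
[(1,z,\alpha),(1,z,\alpha)]=2\big(\alpha-q(z)\big).
\end{equation}
We call $t=[(t,z,\alpha),e]$ the \emph{mass} of $(t,z,\alpha)$. For
$K\subseteq V$, put $K^\oplus:=\{v\mid(\forall k\in K)\ [v,k]\ge0\}$. Every
continuous linear functional on $V$ has the form $[v,\cdot]$. Hence
$K^{\oplus\oplus}=\overline K$ for every convex cone $K$.

\begin{definition}
The \emph{Fitzpatrick cone} $K_A$ of a monotone operator $A$ is the closed
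convex cone generated by $e$ and the vectors $\widehat a$, $a\in\gra A$.
\end{definition}

\begin{lemma}\label{l:cone}
Let $A$ be monotone and let $M$ be maximal monotone.
\begin{enumerate}
\item $K_A\subseteq K_A^\oplus$, and every vector in $K_A^\oplus$ has
nonnegative mass.
\item $(1,z,\alpha)\in K_A^\oplus$ $\Leftrightarrow$ $\Phi_A(z)\le\alpha$.
\item $[l,l]\ge0$ for every $l\in K_M^\oplus$. If equality holds and $l$ has
mass $t>0$, then $l=t\widehat m$ for some $m\in\gra M$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): We have $[\widehat a,\widehat{a'}]\ge0$, $[\widehat a,e]=1$ and $[e,e]=0$
for $a,a'\in\gra A$, and $e\in K_A$.

(ii): Note that $[(1,z,\alpha),\widehat a]=\alpha-(b(z,a)-q(a))$.

(iii): For positive mass, combine (ii), \eqref{e:lift} and
Fact~\ref{f:Fitz}(i). For mass zero, apply the inequality to
$l+\varepsilon\widehat m$, where $m\in\gra M$, and let
$\varepsilon\downarrow0$.
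\end{proof}

Here is the homogeneous counterpart of \eqref{e:BW}.

\begin{definition}\label{d:main}
Let $A$ be monotone and let $M$ be maximal monotone. The graph of
$A\diamond M$ consists of all $z\in Z$ such that
\[
\widehat z=\tfrac12(w_1+w_2),\quad\text{where}\quad
w_1\in K_A^\oplus,\quad w_2\in K_A,\quad\text{and}\quad w_1-w_2\in K_M.
\]
\end{definition}

With $k=w_2$ and $l=\frac12(w_1-w_2)$, this says that $\widehat z$ lies in the
convex cone
\begin{equation}\label{e:C}
C:=\{k+l\mid k\in K_A,\ l\in K_M,\ k+2l\in K_A^\oplus\}.
\end{equation}
Most of what follows rests on the identity
\begin{equation}\label{e:key}
[k+l,k'+l']=\tfrac12[k,k'+2l']+\tfrac12[k',k+2l]+[l,l'].
\end{equation}
For two elements of $C$, all three terms on the right are nonnegative. Since
$[\widehat z,\widehat z]=0$, every representation $\widehat z=k+l$ as in
\eqref{e:C} therefore satisfies
\begin{equation}\label{e:compl}
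[k,k+2l]=0\qquad\text{and}\qquad[l,l]=0.
\end{equation}

\begin{theorem}\label{t:basic}
Let $A$ be monotone and let $M$ be maximal monotone.
\begin{enumerate}
\item $A\diamond M$ is a monotone extension of $A$. Its graph contains every
point of $\gra M$ that is monotonically related to $A$. In particular,
$A\diamond M=M$ if $M$ extends $A$.
\item $\Phi_A\le\Phi_{A\diamond M}\le\max\{\Phi_A,\Phi_M\}$.
\item $\gra(A\diamond M)\subseteq\clconv(\gra A\cup\gra M)$.
\item Let $g$ be a continuous affine bijection of $Z$ such that
$q(gz-gz')=c\,q(z-z')$ for some $c>0$ and all $z,z'$. Then, letting $g$ act on
graphs, $g(A\diamond M)=gA\diamond gM$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Monotonicity follows from \eqref{e:lift} and \eqref{e:key}. For
$a\in\gra A$, take $(k,l)=(\widehat a,0)$. If $m\in\gra M$ is monotonically
related to $A$, then $\widehat m\in K_A^\oplus$, and we take
$(k,l)=(0,\widehat m)$. If $M$ extends $A$, this applies to all of $\gra M$,
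and the maximality of $M$ gives $A\diamond M=M$.

(ii): The first inequality follows from (i). If $\alpha\in\RR$ and
$\alpha\ge\max\{\Phi_A(z),\Phi_M(z)\}$, then
$(1,z,\alpha)\in K_A^\oplus\cap K_M^\oplus\subseteq C^\oplus
\subseteq K_{A\diamond M}^\oplus$. Now apply Lemma~\ref{l:cone}(ii).

(iii): Every closed half-space of $Z$ has the form
$\{z\mid[(0,p,\beta),\widehat z]\ge0\}$. If it contains $\gra A\cup\gra M$,
then $(0,p,\beta)\in K_A^\oplus\cap K_M^\oplus\subseteq C^\oplus$, so it
contains $\gra(A\diamond M)$.

(iv): Write $gz=Lz+p$ with $L$ linear, and set
\[
\widehat g(t,z,\alpha):=\big(t,\ Lz+tp,\ c\alpha+b(Lz,p)+tq(p)\big).
\]
This is a continuous linear bijection of $V$ with
$\widehat g\,\widehat z=\widehat{gz}$ and $\widehat ge=ce$. The vectors
$\widehat z$ and $e$ span $V$, so $[\widehat gv,\widehat gv']=c[v,v']$ for all
$v,v'$. Hence $\widehat g$ maps $K_A$, $K_A^\oplus$, $K_M$ onto $K_{gA}$,
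$K_{gA}^\oplus$, $K_{gM}$, respectively.
\end{proof}

Maximality holds under a constraint qualification.

\begin{theorem}\label{t:max}
Let $A$ be monotone, let $M$ be maximal monotone, and suppose that
\begin{equation}\label{e:CQ}
\bigcup_{\lambda>0}\lambda(\dom\Phi_A-\dom\Phi_M)=Z.
\end{equation}
Then $A\diamond M$ is maximal monotone.
\end{theorem}
\begin{proof}
Enlarge $C$ to the convex cone
\[
C':=\{k+l\mid k\in K_A,\ l\in K_M^\oplus,\ k+2l\in K_A^\oplus\}.
\]
We claim that
\begin{equation}\label{e:dual}
C=(C')^\oplus.
\end{equation}
The inclusion ``$\subseteq$'' follows from \eqref{e:key}. For the converse,
consider the convex cone $W:=K_A^\oplus-K_A-K_M^\oplus$. It contains $\pm e$,
and $\pm\widehat a$ for $a\in\gra A$. By Lemma~\ref{l:cone}(ii), it also
contains $(0,z_1-z_2,\Phi_A(z_1)-\Phi_M(z_2))$ whenever $z_1\in\dom\Phi_A$ and
$z_2\in\dom\Phi_M$. Thus \eqref{e:CQ} yields $W=V$.

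Take $v\in(C')^\oplus$, and apply Fact~\ref{f:cone} with
\[
P=K_A\times K_M^\oplus,\quad Q=K_A^\oplus,\quad
\Lambda(k,l)=k+2l,\quad\varphi(k,l)=[v,k+l].
\]
We obtain $h\in K_A^{\oplus\oplus}=K_A$ such that $[v-h,k]+[v-2h,l]\ge0$ for
all $(k,l)\in P$. Hence $v-h\in K_A^\oplus$ and $v-2h\in K_M$. The
decomposition $v=2h+(v-2h)$ shows that $v\in C$, because
$2h+2(v-2h)=2(v-h)\in K_A^\oplus$. This proves \eqref{e:dual}.

Consequently, $C$ is closed and $C^\oplus=\overline{C'}$. By \eqref{e:key} and
Lemma~\ref{l:cone}(iii), we have $[v,v]\ge0$ on $C'$. Therefore
\begin{equation}\label{e:pos}
(\forall v\in C\cup C^\oplus)\quad[v,v]\ge0.
\end{equation}
Since $e\in C$, the set $\{(z,\alpha)\mid(1,z,\alpha)\in C\}$ is the epigraph
of a lower semicontinuous convex function $f$. By \eqref{e:lift} and
\eqref{e:pos}, $f\ge q$. Equality holds exactly on $\gra(A\diamond M)$; in
particular, $f$ is proper.

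Finally, suppose that $f^@(z)\le\alpha\in\RR$. Then $[(1,z,\alpha),v]\ge0$ for
every $v\in C$ of mass one, and hence for every $v\in C$ of positive mass.
Adding $\varepsilon\widehat a$ and letting $\varepsilon\downarrow0$ covers
mass zero as well. Thus $(1,z,\alpha)\in C^\oplus$, and \eqref{e:pos} gives
$\alpha\ge q(z)$. So $f^@\ge q$, and Fact~\ref{f:Fitz}(ii) applies.
\end{proof}

\begin{remark}
Every maximal monotone extension $B$ of $A$ satisfies
$\Phi_B\ge\max\{\Phi_A,q\}$. By Theorem~\ref{t:basic}(ii), $A\diamond M$
attains this lower bound at all points of $\gra M$ simultaneously. In this
sense it is an extension nearest to $M$. See \cite{MLS} for minimality
properties of Fitzpatrick functions when no operator $A$ is prescribed.
\end{remark}

\begin{example}
Let $\gra A=\{0\}$, and let $m\in\gra M$ satisfy $q(m)=0$. Taking
$k=(1-t)\widehat0$ and $l=t\widehat m$ for $t\in[0,1]$, we see that
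$\gra(A\diamond M)$ contains the segment from $0$ to $m$. Coning of this kind
is the inductive step in Brehm's proof of Fact~\ref{f:Br}.
Definition~\ref{d:main} treats all data points at once.
\end{example}

Some assumption such as \eqref{e:CQ} is unavoidable, for this construction and
for any other that satisfies Theorem~\ref{t:basic}(iv).

\begin{example}\label{ex:CQ}
Let $X=L^2(0,\infty)^2$, let $M=0$, and let $A(u_1,u_2)=(u_2',u_1')$ on
$H_0^1(0,\infty)^2$. Then $q=0$ on $\gra A$. A point $(u,u^*)$ that is
monotonically related to $A$ therefore satisfies $b((u,u^*),\cdot)=0$ on
$\gra A$. This means that $u\in H^1(0,\infty)^2$ and $u^*=(u_2',u_1')$, in
which case $q(u,u^*)=-u_1(0)u_2(0)$.

The operators $U_1u=(2u_1,u_2/2)$ and $U_2u=(-u_2,-u_1)$ act on $Z$ by
$(U_i,(U_i^*)^{-1})$, preserving $q$, $A$ and $M$. Let $B$ be a monotone
extension of $A$ that is invariant under both, and let $u\in\dom B$. Comparing
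$u$ with $U_1u$ gives $u_1(0)u_2(0)\ge0$. Comparing $u$ with $U_2u$ gives
$(u_1(0)+u_2(0))^2\le0$. Hence $u(0)=0$ and $B=A$. In particular,
$A\diamond M=A$. But $A$ is not maximal, since the boundary condition
$u_1(0)=0$ alone defines a proper monotone extension.
\end{example}

\section{Main Results}\label{s:main}

By Minty's theorem (see \cite{M} and \cite[Section~2]{BW10}), the linear
bijection $\iota(x,y):=\frac12(x+y,x-y)$ carries the graphs of nonexpansive
mappings onto the graphs of monotone operators, and full domain corresponds to
maximality. If $T$ and $R$ correspond to $A$ and $M$, we write $K_T$, $K_R$
for the two cones, and $T\diamond R$ for the mapping that corresponds to
$A\diamond M$.

From now on, $(t,u,v,\alpha)$ stands for $(t,\iota(u,v),\alpha/4)$. We
multiply the form by $4$ and reset $e:=(0,0,0,1)$, which changes none of the
cones. Then
\begin{gather*}
[(t,u,v,\alpha),(t',u',v',\alpha')]
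=t\alpha'+t'\alpha-2\scal{u}{u'}+2\scal{v}{v'},\\
\widehat{(x,y)}=(1,x,y,\|x\|^2-\|y\|^2),\qquad
[\widehat{(x,y)},\widehat{(x',y')}]=\|x-x'\|^2-\|y-y'\|^2.
\end{gather*}
The function $4(\Phi_A-q)\circ\iota$ becomes
\[
\gamma_T(x,y):=\sup_{s\in S}\big(\|y-Ts\|^2-\|x-s\|^2\big).
\]
Call $T$ \emph{tame} if $\|Ts\|\le\rho\|s\|+c$ on $S$ for some
$\rho\in[0,1[$ and $c\ge0$. This holds when $S$ is bounded, when $\ran T$ is
bounded, and when $T$ is a Banach contraction.

\begin{theorem}[all Kirszbraun-Valentine extensions]\label{t:all}
Let $T\colon S\to X$ and $R\colon X\to X$ be nonexpansive, and suppose that
one of them is tame.
\begin{enumerate}
\item $T\diamond R$ is a nonexpansive extension of $T$ to $X$, and it equals
$R$ if $R$ extends $T$. Thus, for tame $T$, the mapping $R\mapsto T\diamond R$
is a retraction onto the set of all such extensions.
\item $\|(T\diamond R)x-Rx\|^2\le\max\{0,\gamma_T(x,Rx)\}$ for every $x\in X$.
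\item $\gra(T\diamond R)\subseteq\clconv(\gra T\cup\gra R)$.
\item If $U$ and $W$ are affine isometries of $X$ onto itself, then
$W(T\diamond R)U^{-1}=(WTU^{-1})\diamond(WRU^{-1})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Tameness makes $\gamma_T$ or $\gamma_R$ finite everywhere, so \eqref{e:CQ}
holds. Items (i), (iii) and (iv) now follow from Theorems~\ref{t:basic}
and~\ref{t:max}. For (ii), Theorem~\ref{t:basic}(ii) and $\gamma_R(x,Rx)=0$
give
\[
\|Rx-(T\diamond R)x\|^2\le\gamma_{T\diamond R}(x,Rx)
\le\max\{\gamma_T(x,Rx),0\}.\qedhere
\]
\end{proof}

\begin{remark}
By (ii), $R$ is altered only at points where it conflicts with the data. If
$\|T-R\|\le\delta$ on $S$, then the bound in (ii) is at most
$\delta^2+2\delta\sup_{s\in S}\|Rx-Rs\|$. If, in addition, $R$ is affine, then
(iii) gives $\|T\diamond R-R\|\le\delta$ on $X$. Ciosmak \cite{C} proved the
existence of extensions with uniform bounds of these two kinds. Here the first
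bound holds pointwise, and one formula delivers both.
\end{remark}

For finite $S=\{s_1,\dots,s_N\}$, every representation $\widehat{(x,y)}=k+l$
as in \eqref{e:C} satisfies
\begin{equation}\label{e:weights}
k=\sum_{i=1}^N\lambda_i\widehat{(s_i,Ts_i)},\qquad
\lambda_i\ge0,\qquad\sum_{i=1}^N\lambda_i\le1.
\end{equation}
Indeed, $k+2l$ has positive mass, so \eqref{e:compl} rules out a positive
coefficient of $e$, and the mass of $k$ is at most one.

\begin{theorem}[stability]\label{t:stable}
Let $S$ be bounded, and let $T\colon S\to X$ and $R\colon X\to X$ be
nonexpansive.
\begin{enumerate}
\item If $R'\colon X\to X$ is nonexpansive and $\|R-R'\|\le\delta$ on $X$,
then
\[
(\forall x\in X)\quad
\|(T\diamond R)x-(T\diamond R')x\|^2
\le\delta^2+4\delta\sup_{s\in S}\|x-s\|.
\]
\item If $X=\RR^n$ and $S=\{s_1,\dots,s_N\}$, then $T\diamond R$ depends
continuously on the data $(s_i,Ts_i)_{i\le N}$, uniformly on bounded sets.
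\end{enumerate}
\end{theorem}
\begin{proof}
(i): By Theorem~\ref{t:all}(iv), we may take $x=0$. Put
$r:=\sup_{s\in S}\|s\|$, $y:=(T\diamond R)0$ and $y':=(T\diamond R')0$. Write
$\widehat{(0,y)}=k+l$ and $\widehat{(0,y')}=k'+l'$ as in \eqref{e:C}, with
$l=(t,u,v,\beta)\in K_R$ and $l'=(t',u',v',\beta')\in K_{R'}$. The first two
terms on the right of \eqref{e:key} are still nonnegative, so
\[
\|y-y'\|^2\le-[l,l'].
\]
All masses lie in $[0,1]$. Since $-u$ is the second coordinate of $k\in K_T$,
we have $\|u\|\le r$; likewise, $\|u'\|\le r$.

Suppose that $t,t'>0$. By \eqref{e:compl} and Lemma~\ref{l:cone}(iii),
$l=t\widehat{(p,Rp)}$ and $l'=t'\widehat{(p',R'p')}$, where $p=u/t$ and
$p'=u'/t'$. Hence
\[
-[l,l']\le tt'\big((\|p-p'\|+\delta)^2-\|p-p'\|^2\big)
\le\delta^2+2\delta\|t'u-tu'\|\le\delta^2+4\delta r.
\]
Otherwise, say $t=0$. Then \eqref{e:compl} gives $\|v\|=\|u\|\le r$, and so
$[l,\widehat{(p,R'p)}]\ge[l,\widehat{(p,Rp)}]-2\delta r\ge-2\delta r$ for all
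$p\in X$. Thus $l+2\delta re\in K_{R'}^\oplus$, and $-[l,l']\le2\delta r$.

(ii): Let the data of nonexpansive mappings $T_\nu$ converge to those of $T$,
and fix $x$. The sequence $y_\nu:=(T_\nu\diamond R)x$ is bounded. Write
$\widehat{(x,y_\nu)}=k_\nu+l_\nu$ as in \eqref{e:C}. Along any subsequence for
which $y_\nu$ and the weights in \eqref{e:weights} converge, we obtain
$\widehat{(x,y)}=k+l$ with $k\in K_T$ and $l\in K_R$. The $N+1$ inequalities
expressing $k_\nu+2l_\nu\in K_{T_\nu}^\oplus$ pass to the limit. Hence
$y=(T\diamond R)x$. This proves pointwise convergence, and equicontinuity
makes it uniform on bounded sets.
\end{proof}

Earlier work localizes the domain of a maximal monotone extension, or the
range of a nonexpansive one; see \cite{B07,BW10,CSS}. The next result covers
every convex constraint on the graph. It needs no constraint qualification,
but its proof is nonconstructive when Theorem~\ref{t:all} does not apply.

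\begin{corollary}[localization]
Let $A$ be monotone.
\begin{enumerate}
\item A closed convex set $\Omega\supseteq\gra A$ contains the graph of a
maximal monotone extension of $A$ if and only if it contains the graph of some
maximal monotone operator.
\item Let $D\supseteq\dom A$ and $E\supseteq\ran A$ be closed and convex. Then
$A$ has a maximal monotone extension with domain in $D$ and range in $E$ if
and only if $\scal{d^*}{e^*}\le0$ whenever $\sup\scal{D}{d^*}<\infty$ and
$\sup\scal{E}{e^*}<\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i): Only sufficiency needs proof. Let $T\colon S\to X$ correspond to $A$, and
let $R$ correspond to a maximal monotone operator with graph in $\Omega$. Fix
$s_0\in S$, and let $T_\nu$ be the restriction of $T$ to
$\{s\in S\mid\|s-s_0\|\le\nu\}$. The mappings $T_\nu\diamond R$ are pointwise
bounded, and their graphs lie in the weakly closed set $\iota^{-1}(\Omega)$.
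By Tychonoff's theorem, a subnet converges weakly at every point. The limit is
a nonexpansive extension of $T$ with graph in $\iota^{-1}(\Omega)$.

(ii): We use the coordinates of Section~\ref{s:mono}. Let $B$ be such an
extension, and let $d^*,e^*$ be as stated. Then
$(0,(e^*,d^*),\beta)\in K_B^\oplus$ for large $\beta$, and
Lemma~\ref{l:cone}(iii) gives $-2\scal{d^*}{e^*}\ge0$. Conversely, assume the
condition and fix $a^*\in E$. If $d^*$ is normal to $D$ at some point, then
$\scal{a^*+d^*}{e^*}\le\sup\scal{E}{e^*}$ for all $e^*$, so $a^*+d^*\in E$.
Thus the maximal monotone operator $a^*+N_D$, where $N_D$ is the normal cone
operator, has its graph in $D\times E$. Now apply (i).
\end{proof}

We come to Brehm's theorem. The proofs in \cite{Br,AT,O} insert the data
points one at a time. The outcome depends on the order of insertion, and each
step may multiply the number of pieces. In the plane, Demaine and Ku \cite{DK}
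gave a polynomial-time algorithm for data on the boundary of a polygon. We
know of no earlier polynomial bound in general dimension. For compact $S$,
Kirchheim, Spadaro and Sz\'ekelyhidi \cite{KSS} used Baire category to obtain
extensions that preserve the length of curves outside the set where the
extension is forced.

\begin{theorem}[constructive Brehm extension]\label{t:Brehm}
Let $X=\RR^n$, let $T\colon S\to X$ be nonexpansive, and let $R$ be piecewise
isometric (e.g., $R=\Id$).
\begin{enumerate}
\item If $S$ has $N$ points, then $T\diamond R$ is piecewise isometric with at
most $cN^n$ pieces, where $c$ depends only on $n$ and $R$.
\item If $S$ is compact and countable, then $\RR^n$ is the union of countably
many closed convex sets on each of which $T\diamond R$ preserves distances.
\end{enumerate}
\end{theorem}
\begin{proof}
We first describe $K_T$. The set
$\Sigma:=\{\widehat{(s,Ts)}\mid s\in S\}\cup\{e\}$ is compact, and the
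functional $(t,u,v,\alpha)\mapsto t+\eta\alpha$ is positive on it for small
$\eta>0$. So the convex hull of $\Sigma$ is compact and misses the origin.
Hence $K_T$ consists of the finite nonnegative combinations of elements of
$\Sigma$. In case (i), since $\dim V=2n+2$, the cone $K_T$ is generated by a
polytope of dimension at most $2n+1$, lying in a hyperplane
$\{t+\eta\alpha=1\}$, with at most $N+1$ vertices. By the Upper Bound Theorem
\cite{McM}, it has at most $c_nN^n$ faces.

Next we describe $K_R$. On each piece of $R$, the mapping $R$ is affine, and
so is $x\mapsto\|x\|^2-\|Rx\|^2$. Thus $\{\widehat{(x,Rx)}\mid x\in X\}$ is a
finite union of polyhedra, and $K_R$ is a polyhedral cone. Call a face $G$ of
$K_R$ \emph{null} if the form vanishes on $G\times G$. We claim that every
$l\in K_R$ with $[l,l]=0$ lies in a null face. Let $G$ be the face whose
relative interior contains $l$, and take $l',l''\in G$. For small
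$\varepsilon>0$, both $l-\varepsilon l'$ and $l-\varepsilon l''$ lie in $G$.
Since the form is nonnegative on $K_R\times K_R$, we get
$0=[l,l]\ge\varepsilon^2[l',l'']\ge0$, which proves the claim.

Now let $I\subseteq\Sigma$ be finite, and let $G$ be a null face of $K_R$.
Consider all vectors $k+l$ of mass one such that
\begin{equation}\label{e:cell}
k\in\operatorname{cone}I,\quad l\in G,\quad k+2l\in K_T^\oplus,\quad
(\forall\sigma\in I)\ [k+2l,\sigma]=0,
\end{equation}
where $\operatorname{cone}I$ is the convex cone generated by $I$. Write them
as $(1,x,y,\alpha)$, and let $\Gamma(I,G)$ be the set of points $x$ that
occur. This set is convex. In case (i), it is a linear image of a polyhedron,
and hence a polyhedron. For any two of these vectors, all three terms on the
right of \eqref{e:key} vanish. Pairing a vector with itself shows that it
equals $\widehat{(x,y)}$, so $y=(T\diamond R)x$. Pairing two vectors then
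gives $\|x-x'\|=\|y-y'\|$. Thus $T\diamond R$ preserves distances on
$\Gamma(I,G)$, and also on its closure.

It remains to cover $\RR^n$. Given $x$, Theorem~\ref{t:all}(i) provides $y$
and a representation $\widehat{(x,y)}=k+l$ as in \eqref{e:C}. By
\eqref{e:compl}, $l$ lies in a null face $G$, and $k$ lies in the face
\[
F:=\{k'\in K_T\mid[k+2l,k']=0\}
\]
of $K_T$. Every generator that occurs in $k$ with a positive coefficient
belongs to $F$. Hence \eqref{e:cell} holds for some finite
$I\subseteq\Sigma\cap F$. There are only countably many pairs $(I,G)$, which
proves (ii). In case (i), we may take $I=\Sigma\cap F$. So one piece for each
pair of faces $(F,G)$ suffices.
\end{proof}

Theorems~\ref{t:all}(iv), \ref{t:stable}(ii) and~\ref{t:Brehm}(i) have the
following immediate consequence.

\begin{corollary}\label{c:Brehm}
Let $S\subseteq\RR^n$ be finite and let $T\colon S\to\RR^n$ be nonexpansive.
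\begin{enumerate}
\item The piecewise isometric extension $T\diamond\Id$ is independent of the
ordering of $S$, depends continuously on the data, and commutes with every
isometry that preserves $S$ and commutes with $T$.
\item Let a group act by isometries on the source and on the target, with $S$
invariant and $T$ equivariant. Then $T$ has an equivariant piecewise isometric
extension if and only if there exists some equivariant piecewise isometric
mapping from $\RR^n$ to $\RR^n$.
\end{enumerate}
\end{corollary}

\begin{example}[the formula for $T\diamond\Id$]
Let $S=\{s_1,\dots,s_N\}$, and set
\[
d_i:=s_i-Ts_i,\quad c_i:=\|s_i\|^2-\|Ts_i\|^2,\quad
Q_{ij}:=\|s_i-s_j\|^2-\|Ts_i-Ts_j\|^2.
\]
Then $(T\diamond\Id)x=x-\sum_i\lambda_id_i$, where $(\lambda,\beta)$ is any
minimizer of
\[
\Big\|x-\sum_i\lambda_id_i\Big\|^2+\sum_i\lambda_ic_i+\beta
\]
subject to $\lambda\ge0$, $\sum_i\lambda_i\le1$, $\beta\ge0$ and, for every
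$j$,
\[
\tfrac12\sum_i\lambda_iQ_{ij}+\Big(1-\sum_i\lambda_i\Big)c_j+\beta
\ \ge\ 2\Big\langle x-\sum_i\lambda_is_i,\ d_j\Big\rangle.
\]
So each value of the origami is found from one convex quadratic program in
$N+1$ variables, whatever the dimension.
\end{example}
\begin{proof}
We have $K_{\Id}=\{(t,u,u,\beta)\mid t\ge0,\ \beta\ge0,\ u\in X\}$. Take $k$
as in \eqref{e:weights}. Requiring the first two coordinates of $k+l$ to be
$(1,x)$ forces $t=1-\sum_i\lambda_i$ and $u=x-\sum_i\lambda_is_i$. The $N$
displayed constraints then say that $k+2l\in K_T^\oplus$, and the objective
equals $\|x\|^2+\frac12[k+l,k+l]$. By \eqref{e:key}, it is at least $\|x\|^2$.
Equality holds exactly when $k+l=\widehat{(x,y)}$ with
$y=x-\sum_i\lambda_id_i$, and this case occurs by Theorem~\ref{t:all}(i) and
\eqref{e:weights}.
\end{proof}

The exponent in Theorem~\ref{t:Brehm}(i) must grow linearly with $n$, however
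the extension is chosen.

\begin{example}\label{ex:lower}
Let $n\ge2$, $p:=\lfloor n/2\rfloor$ and $m\ge2$. There is a nonexpansive
mapping on at most $2mp+2$ points of $\RR^n$ for which every piecewise
isometric extension has at least $(2m)^p$ pieces.
\end{example}
\begin{proof}
Let $\varphi\colon\RR^2\to\RR^2$ be given in polar coordinates by
$(r,\theta)\mapsto(r,\operatorname{dist}(\theta,\frac{2\pi}{m}\mathbb Z))$. It
folds $2m$ sectors onto one, by $2m$ distinct orthogonal maps. Let $f$ be the
product of $p$ copies of $\varphi$, with an extra identity factor if $n$ is
odd. Let $S$ consist of the origin, the unit vectors on the $2m$ boundary rays
in each of the $p$ planes, and the last basis vector if $n$ is odd. Set
$T:=f|_S$.

Each choice of one sector per plane determines an $n$-simplex with vertices in
$S$ on which $f$ equals an orthogonal map $U$, and different choices give
different $U$. If $\widetilde T$ is a nonexpansive extension of $T$, then the
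fixed point set of $U^{-1}\widetilde T$ is convex, so $\widetilde T=U$ on that
simplex. Some piece of $\widetilde T$ meets the simplex in a set with nonempty
interior, and $\widetilde T=U$ on that whole piece. Hence no piece serves two
simplices.
\end{proof}

\begin{remark}
Countability cannot be dropped from Theorem~\ref{t:Brehm}(ii): if $T$ is
constant, then each piece contains at most one point of $S$. Nor can ``compact''
be weakened to ``closed''. Let $(r_j)_{j\ge1}$ enumerate the rationals in
$[0,1]$, and set $T(r_j,\pm j):=(0,\pm j)$. By the convexity argument of
Example~\ref{ex:lower} and continuity, every nonexpansive extension equals
$(r,h)\mapsto(0,h)$ on the strip $[0,1]\times\RR$.
\end{remark}

\begin{remark}
Unlike the classical linear parametrizations, $R\mapsto T\diamond R$ is not
injective in general. We also leave open the exact worst-case number of pieces
in Fact~\ref{f:Br}. For fixed $n$, Theorem~\ref{t:Brehm} and
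Example~\ref{ex:lower} place its order between $N^{\lfloor n/2\rfloor}$ and
$N^n$.
\end{remark}

\small
\begin{thebibliography}{99}

\bibitem{AT} A.~V. Akopyan and A.~S. Tarasov, A constructive proof of
Kirszbraun's theorem, \emph{Math. Notes} 84 (2008), 725--728.

\bibitem{ALM} D.~Azagra, E.~Le~Gruyer and C.~Mudarra, Kirszbraun's theorem via
an explicit formula, arXiv:1810.10288.

\bibitem{B07} H.~H. Bauschke, Fenchel duality, Fitzpatrick functions and the
extension of firmly nonexpansive mappings, \emph{Proc. Amer. Math. Soc.} 135
(2007), 135--139.

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and
Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BW09} H.~H. Bauschke and X.~Wang, The kernel average for two convex
functions and its application to the extension and representation of monotone
operators, \emph{Trans. Amer. Math. Soc.} 361 (2009), 5947--5965.

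\bibitem{BW10} H.~H. Bauschke and X.~Wang, Firmly nonexpansive and
Kirszbraun-Valentine extensions: a constructive approach via monotone operator
theory, arXiv:0807.1257.

\bibitem{Br} U.~Brehm, Extensions of distance reducing mappings to piecewise
congruent mappings on $\RR^m$, \emph{J. Geom.} 16 (1981), 187--193.

\bibitem{BS} R.~S. Burachik and B.~F. Svaiter, Maximal monotonicity,
conjugation and the duality product, \emph{Proc. Amer. Math. Soc.} 131 (2003),
2379--2383.

\bibitem{CSS} G.~Cavagnari, G.~Savar\'e and G.~E. Sodini, Extension of
monotone operators and Lipschitz maps invariant for a group of isometries,
arXiv:2305.04678.

\bibitem{C} K.~J. Ciosmak, Continuity of extensions of Lipschitz maps,
\emph{Israel J. Math.} 245 (2021).

\bibitem{DKW} C.~Davis, W.~M. Kahan and H.~F. Weinberger, Norm-preserving
dilations and their applications to optimal error bounds, \emph{SIAM J. Numer.
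Anal.} 19 (1982), 445--469.

\bibitem{DK} E.~D. Demaine and J.~S. Ku, Filling a hole in a crease pattern:
isometric mapping from prescribed boundary folding, arXiv:1410.6520.

\bibitem{ES} H.~Edelsbrunner and R.~Seidel, Voronoi diagrams and arrangements,
\emph{Discrete Comput. Geom.} 1 (1986), 25--44.

\bibitem{F} S.~Fitzpatrick, Representing monotone operators by convex
functions, \emph{Proc. Centre Math. Anal. Austral. Nat. Univ.} 20 (1988),
59--65.

\bibitem{KSS} B.~Kirchheim, E.~Spadaro and L.~Sz\'ekelyhidi Jr.,
Equidimensional isometric maps, arXiv:1408.6737.

\bibitem{K} M.~D. Kirszbraun, \"Uber die zusammenziehende und Lipschitzsche
Transformationen, \emph{Fund. Math.} 22 (1934), 77--108.

\bibitem{MLS} J.-E. Mart\'{\i}nez-Legaz and B.~F. Svaiter, Minimal convex
functions bounded below by the duality product, \emph{Proc. Amer. Math. Soc.}
136 (2008), 873--878.

\bibitem{McM} P.~McMullen, The maximum numbers of faces of a convex polytope,
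\emph{Mathematika} 17 (1970), 179--184.

\bibitem{M} G.~J. Minty, Monotone (nonlinear) operators in Hilbert space,
\emph{Duke Math. J.} 29 (1962), 341--346.

\bibitem{O} P.~Osinenko, A note on Brehm's extension theorem,
arXiv:1609.00965.

\bibitem{P} A.~Posilicano, Nonlinear maximal monotone extensions of symmetric
operators, arXiv:1404.2480.

\bibitem{V} F.~A. Valentine, A Lipschitz condition preserving extension for a
vector function, \emph{Amer. J. Math.} 67 (1945), 83--93.

\bibitem{WY} X.~Wang and L.~Yao, Maximally monotone linear subspace extensions
of monotone subspaces: explicit constructions and characterizations,
arXiv:1103.1409.

\end{thebibliography}

\end{document}
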